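# MINIMAL UNIQUENESS SETS FOR REAL-ANALYTIC HAMILTON–JACOBI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization formula which represents the solutions of the critical Hamilton–Jacobi equation on the $n$-torus, for real-analytic Tonelli Hamiltonians. We show that a minimal uniqueness set, in the sense of Fujita and Ishii, exists for every such Hamiltonian if and only if $n\le 2$. For $n\le2$ the quotient Aubry set is at most countable. For $n\ge3$, every nonempty, compact, totally disconnected metric space is homeomorphic to the quotient Aubry set of some such Hamiltonian. Together with a theorem of Fathi, Figalli and Rifford, this determines all the possible topological types for $n=3$.

## 1. Introduction

This paper concerns the formula
$$u(x)=\inf\{d(x,y)+u(y):y\in A\}\quad\text{for }x\in\mathbb T^n,\tag{1.1}$$
which characterizes the viscosity solutions of
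$$H(x,Du(x))=0\quad\text{in }\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n.\tag{1.2}$$
Here $H$ is a Tonelli Hamiltonian: it is smooth and superlinear in $p$, and $D_p^2H$ is positive definite. We always normalize $H$ by an additive constant so that (1.2) has a solution. If $L$ denotes the Lagrangian of $H$, then $d(x,y)$ is the infimum of the action $\int_0^tL(\gamma,\dot\gamma)\,ds$ over all $t>0$ and all absolutely continuous curves with $\gamma(0)=y$ and $\gamma(t)=x$. The Aubry set $A$ consists of the points $y$ for which $d(\cdot,y)$ solves (1.2). We refer to [6, 7] for these notions.

The function $\lambda(x,y)=d(x,y)+d(y,x)$ is a pseudo metric. The relation $\lambda=0$ divides $A$ into *static classes*, which form a compact metric space $\widehat A$, the *quotient Aubry set*. Fujita and Ishii [8] call $D\subset\mathbb T^n$ a *uniqueness set* if (1.1) remains true, for all solutions $u$, with $D$ in place of $A$. They prove the following criterion [8, Corollary 2.12].

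**(FI)** *A uniqueness set which is minimal under inclusion exists if and only if the isolated points of $\widehat A$ are dense in $\widehat A$.*

They also give two examples with no minimal uniqueness set. In one the potential vanishes exactly on a Cantor set, and in the other the Hamiltonian is constant on an interval of momenta. Neither can happen for a real-analytic Tonelli Hamiltonian. This leads to our question: *does a real-analytic Tonelli Hamiltonian always have a minimal uniqueness set?*

The answer is yes for $n\le2$ and no for every $n\ge3$ (Corollary 2.10). For $n\le2$ the space $\widehat A$ is at most countable (Theorem 2.2). For $n\ge3$ every nonempty, compact, totally disconnected metric space occurs as $\widehat A$, up to homeomorphism, and for $n=3$ no other space does (Theorem 2.9). Thus on $\mathbb T^3$ analyticity restricts the topology of $\widehat A$ no more than smoothness does.

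As far as we know, the question has not been considered before. The closest work is that of Fathi, Figalli and Rifford [7]. They show, for smooth $H$, that $\widehat A$ has Hausdorff dimension zero if $n=2$, and has zero one-dimensional Hausdorff measure if $n=3$. Our proof for $n=2$ uses their division of the classes according to the minimal sets they contain. We refer to [13, 16] for further results on the size of $\widehat A$, and to [14] for uniqueness sets defined by Mather measures. Generically $\widehat A$ is finite [3]. Dias Carneiro and Rocha [5] give a magnetic Lagrangian on $\mathbb T^2$ for which $\widehat A$ is a Cantor set. Theorem 2.2 shows that no such example is analytic.

For $n\ge3$ we have to create infinitely many static classes, and prevent all unwanted ones, without cutoff functions. We work with a quasi-periodic scalar differential equation. A degenerate invariant torus can be split in two by a small analytic perturbation, but splitting uses up its order of degeneracy. The main step, Lemma 2.5, raises this order again without creating any new minimal set. Two ideas in it are borrowed: the passage through nearly resonant frequencies comes from Anosov and Katok [1], and the perturbation of a Riccati equation with a continuum of periodic solutions comes from Lins Neto [10].

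Section 2 contains the main results and their proofs. In Section 3 we show that the same phenomenon occurs for analytic Riemannian metrics close to the flat one and, in high dimensions, for the equation $|P+Du|^2=f(x)$.

## 2. Main results

From now on, "analytic" means real-analytic. We use the following standard facts (see [6] and [7, Section 2]).

**(A1)** The function $d$ is continuous, and $u(x)-u(y)\le d(x,y)$ for every subsolution $u$ of (1.2). The set $A$ is nonempty and compact. A point lies in $A$ if and only if there are closed curves through it whose durations tend to infinity and whose actions tend to zero.

**(A2)** There is a Lipschitz map $\xi:A\to\mathbb R^n$ such that every subsolution is differentiable at every $x\in A$, with gradient $\xi(x)$. The graph of $\xi$ lies in $\{H=0\}$ and is invariant under the Hamiltonian flow. Hence $A$ carries the flow of $\dot x=D_pH(x,\xi(x))$. Each orbit of this flow lies in one static class.

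**(A3)** There is a constant $C$ such that $\lambda(x,y)\le C|x-y|^2$ for $x,y\in A$.

By (A3) and subdivision, every Lipschitz curve in $A$ lies in one static class.

**Lemma 2.1.** *If $H$ is analytic, then at most countably many static classes contain a rest point or a periodic orbit.*

*Proof.* Let $\phi_t$ be the Hamiltonian flow. The set
$$\Sigma=\{(x,p,T): H(x,p)=0,\ \phi_T(x,p)=(x,p)\}$$
is an analytic subset of $\mathbb T^n\times\mathbb R^n\times(0,\infty)$. A compact semianalytic set has finitely many components, and any two points of a component are joined in it by a rectifiable curve [4, Corollary 2.7 and Theorem 6.10]. Hence $\Sigma$ is a countable union of sets $\Sigma_j$, each connected by Lipschitz curves.

To a point of $\Sigma$ we associate the loop $(x(t),p(t))=\phi_{Tt}(x,p)$, $0\le t\le1$, and the number $I=\int_0^1p\cdot\partial_tx\,dt$. Since $H=0$ on the loop, $I$ is the action of the corresponding closed curve of duration $T$. Along a Lipschitz curve in $\Sigma$ with parameter $\tau$, the function $I$ is Lipschitz, and for almost all $\tau$
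$$\frac{dI}{d\tau}=\int_0^1(\partial_\tau p\cdot\partial_tx-\partial_tp\cdot\partial_\tau x)\,dt=T\int_0^1\partial_\tau\big[H(x,p)\big]\,dt=0.$$
So $I$ is constant on each $\Sigma_j$.

A rest point or periodic point $x\in A$ gives a point $(x,\xi(x),T)$ of some $\Sigma_j$. At this point $I=\oint Du\cdot dx=0$, where $u$ is any solution. Thus all the loops in $\Sigma_j$ have zero action, and by (A1) the projection of $\Sigma_j$ to $\mathbb T^n$ lies in $A$. This projection is connected by Lipschitz curves, so it lies in one static class. □

**Theorem 2.2.** *Let $n\le2$ and let $H$ be an analytic Tonelli Hamiltonian on $\mathbb T^n$. Then $\widehat A$ is at most countable, and a minimal uniqueness set exists.*

*Proof.* Each static class is compact and invariant, so it contains a minimal set of the flow on $A$. Extend $D_pH(x,\xi(x))$ to a Lipschitz vector field on $\mathbb T^n$. If $n=1$, every minimal set is a rest point or a periodic orbit. A flow on a closed surface has only finitely many minimal sets which are not of these two kinds [12]. Hence $\widehat A$ is at most countable by Lemma 2.1. By Baire's theorem its isolated points are dense, and (FI) applies. □

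We turn to the construction for $n\ge3$. It rests on a property of one scalar equation. Fix an integer $m\ge6$ and set
$$a=\frac2{m-3},\qquad \beta=\frac{(m-1)(m-2)}3,\qquad W(s,\eta)=\eta^{m-2}+a\eta^{m-3}\cos s,$$
$$\varphi(s,\eta)=-a\eta^{m-3}\sin s-\eta^{m-2}\sin s\cos s+\frac{m-2}3\,\eta^{m-1}\sin^3s.$$
Direct differentiation gives
$$W+\partial_s\varphi+\eta^2\sin s\;\partial_\eta\varphi=\beta\eta^m\sin^4s.\tag{2.1}$$
For constants $\kappa$ and $\sigma\in(0,1/2]$, we consider functions $\eta(s)$ which satisfy
$$\eta'=\eta^2\sin s+\kappa\eta^2\big(W(s,\eta)+e\big),\qquad |e|\le\sigma|\eta|^{m-2}\min\{1,\eta^2\},\tag{2.2}$$
with some continuous $e=e(s)$. Where $\eta\ne0$, put $J=1/\eta-\cos s$. Then $J'=-\kappa(W+e)$, and (2.1) gives
$$(\kappa\varphi-J)'=\kappa\big[\beta\eta^m\sin^4s+e+\kappa\eta^2(W+e)\,\partial_\eta\varphi\big].\tag{2.3}$$
As $\eta\to0$, the last term in the brackets is $O(\eta^{2m-5})$, and hence $O(\eta^{m+1})$.

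**Lemma 2.3.** *There is $\sigma=\sigma(m)\in(0,1/2]$ with the following property. Let $|\kappa|=\sigma$, and let $\eta$ satisfy (2.2) and have no zero on $\mathbb R$. Put $s_0=\pi$ if $\eta>0$, and $s_0=0$ if $\eta<0$. Then the sequence $\eta(s_0+2\pi j)$, $j\in\mathbb Z$, is strictly monotone.*

*Proof.* The substitutions $\eta(s)\mapsto\eta(-s)$ and $\eta(s)\mapsto-\eta(s+\pi)$ preserve the form of (2.2). They replace $\kappa$ by $-\kappa$ and by $(-1)^{m+1}\kappa$, respectively. So it is enough to show that $\eta(\pi)>\eta(-\pi)$ when $\eta>0$ and $\kappa=\sigma$ is small.

Suppose that this fails for a sequence of solutions with $\sigma\to0$. For these solutions,
$$J(-\pi)-J(\pi)=\sigma\int_{-\pi}^\pi(W+e)\,ds\le0.\tag{2.4}$$
We have $W+e\ge\frac12\eta^{m-2}-a\eta^{m-3}\ge-C$, where $C$ depends only on $m$. Hence $J'\le C\sigma$. Together with (2.4), this gives
$$|J(s)-J(-\pi)|\le2\pi C\sigma\quad\text{for }|s|\le\pi.$$
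Since $J(-\pi)>1$, we may assume that $J(-\pi)\to J_*\in[1,\infty]$.

Assume first that $J_*<\infty$. Then $\eta\to\eta_*:=1/(J_*+\cos s)$ and $e\to0$ pointwise on $(-\pi,\pi)$. By (2.4) and Fatou's lemma, $\int_{-\pi}^\pi W(s,\eta_*)\,ds\le0$. But if $J_*=1$, this integral is $+\infty$. If $J_*>1$, then $\eta_*$ is a periodic solution of $\eta'=\eta^2\sin s$, and the integral is positive by (2.1).

Assume next that $J_*=\infty$. Then $J(-\pi)\eta\to1$ uniformly on $[-\pi,\pi]$. Since $\varphi$ vanishes at $s=\pm\pi$, integration of (2.3) gives
$$J(-\pi)-J(\pi)=\sigma J(-\pi)^{-m}\Big(\beta\int_{-\pi}^\pi\sin^4s\,ds+o(1)\Big).$$
This again contradicts (2.4). □

Let $n\ge3$ and write $x=(\theta,r)\in\mathbb T^{n-1}\times\mathbb T$. By a *field* we mean a smooth vector field $X=(\omega,F)$ with constant $\omega\in\mathbb R^{n-1}$. Its flow is
$$\dot\theta=\omega,\qquad\dot r=F(\theta,r).$$
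We write $\partial_\omega=\omega\cdot D_\theta$. A *graph* is a set $\{r=\gamma(\theta)\}$, with $\gamma:\mathbb T^{n-1}\to\mathbb R$ continuous. We say that $X$ crosses a smooth graph *upward* if $F(\theta,\gamma)>\partial_\omega\gamma$ everywhere, and *downward* if the reverse inequality holds everywhere.

A *gate* for $X$ is a closed region between two disjoint smooth graphs, such that $X$ crosses both graphs in the same direction and the region contains no complete orbit. We shall use two properties of gates.

**(G1)** A gate for $X$ is a gate, with the same direction, for every field which is uniformly close enough to $X$. Indeed, if fields converging to $X$ had complete orbits in the gate, the Arzelà–Ascoli theorem would give one for $X$.

**(G2)** Every orbit which meets a gate leaves it in forward time, since otherwise its limit set would contain a complete orbit in the gate. If $X$ has an invariant graph disjoint from the gate, the orbit can never return. In that case no minimal set meets the gate.

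Let $S=\{\theta\in\mathbb C^{n-1}/2\pi\mathbb Z^{n-1}:|\operatorname{Im}\theta_j|\le1\text{ for all }j\}$. Let $\mathcal O$ be the ring of functions which are holomorphic near $S$ and real on $\mathbb T^{n-1}$, with the supremum norm over $S$. Let $\mathcal P$ be the space of trigonometric polynomials in $r$ with coefficients in $\mathcal O$. We measure closeness of fields by
$$\|X\|=|\omega|+\sup\{|F(\theta,r)|:\theta\in S,\ |\operatorname{Im}r|\le1\}.$$
A Cauchy sequence of fields with $F\in\mathcal P$ converges to an analytic field.

A *chart* along the graph of $\psi\in\mathcal O$ is a substitution $r=\Phi(\theta,z)$ with the following properties: $\Phi$ is holomorphic near $S\times\{0\}$ and real for real arguments, $\Phi(\cdot,0)=\psi$, and $\partial_z\Phi(\cdot,0)$ has no zero on $S$. In a chart the equation for $r$ becomes
$$\dot z=G(\theta,z):=\frac{F(\theta,\Phi)-\partial_\omega\Phi}{\partial_z\Phi}.\tag{2.5}$$
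We call the graph a *torus of order $m$* if, in some chart, $G=g(\theta)z^m+O(z^{m+1})$ and $g$ has nonzero mean on $\mathbb T^{n-1}$.

Recall that $\omega$ is *Diophantine* if, for some $C,\tau>0$, we have $|k\cdot\omega|\ge C|k|^{-\tau}$ for all $k\in\mathbb Z^{n-1}\setminus\{0\}$. Such vectors are dense.

**Lemma 2.4.** *If $\omega$ is Diophantine and $F\in\mathcal P$, then every torus of order $m\ge3$ has a chart in which $G=cz^m+O(z^{m+2})$, with a constant $c\ne0$.*

*Proof.* By Fourier series, every function in $\mathcal O$ with mean zero equals $\partial_\omega\chi$ for some $\chi\in\mathcal O$. For $j\ge2$, the substitution $z=w+\chi(\theta)w^j$ changes $G$ into $G-w^j\partial_\omega\chi+O(w^{j+1})$. Taking $j=m$ and then $j=m+1$, we reach $G=cz^m+c'z^{m+1}+O(z^{m+2})$ with constants $c\neq0$ and $c'$. The substitution $z=w+bw^2$ replaces $c'$ by $c'+(m-2)cb$, which vanishes for a suitable constant $b$. □

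We call $X=(\omega,F)$ *admissible* if $\omega$ is Diophantine, $F\in\mathcal P$, and $X$ has finitely many tori $T_i=\{r=\psi_i(\theta)\}$, of orders $m_i\ge6$, such that:

(a) for $i\ne j$, the function $\psi_i-\psi_j$ takes no value in $2\pi\mathbb Z$ on $S$;

(b) the $T_i$ are the only minimal sets of $X$.

Given an admissible field, we fix charts $\Phi_i$ as in Lemma 2.4, so that $G_i=c_iz^{m_i}+O(z^{m_i+2})$. We choose $\rho_0>0$ so that all $\Phi_i$ and $1/\partial_z\Phi_i$ are holomorphic near $S\times\{|z|\le2\rho_0\}$.

The *tube* of radius $\rho$ about $T_i$ is the set of real points with $|z|<\rho$ in the chart $\Phi_i$. We only use radii $\rho\le\rho_0$ so small that the tubes have disjoint closures and $G_i/z^{m_i}$ has no zero on the closure of the $i$-th tube. The components of the complement of the tubes are then gates. Indeed, such a component has transversal boundaries and, by (b), contains no complete orbit. If its two boundaries were crossed in opposite directions, it would be positively or negatively invariant, and so would contain a complete orbit.

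We next describe how to perturb near one torus without disturbing the others. Let $\ell=2+\max m_i$. For each $i$ and $0\le j<\ell$ there is $B_{ij}\in\mathcal P$ such that
$$\frac{B_{ij}(\theta,\Phi_i)}{\partial_z\Phi_i}=z^j+O(z^\ell),\qquad \frac{B_{ij}(\theta,\Phi_k)}{\partial_z\Phi_k}=O(z^\ell)\quad\text{for }k\ne i.\tag{2.6}$$
To see this, start from
$$\sin^j(r-\psi_i)\prod_{k\ne i}\big(1-\cos(r-\psi_k)\big)^\ell.$$
This function satisfies the second condition. In the first it gives $vz^j+O(z^{j+1})$, where $v$ is invertible in $\mathcal O$ by (a). Downward induction on $j$ now yields (2.6).

Let $\omega'\in\mathbb R^{n-1}$, let $q_1\in\mathcal O[z]$ have degree less than $\ell$, and put $q_i=0$ for $i\ne1$. Let $\mu$ be the sum of $|\omega'-\omega|$ and the norms of the coefficients of $q_1$. Let $\alpha_{ij}$ be the coefficient of $z^j$ in $q_i+\partial_{\omega'-\omega}\Phi_i/\partial_z\Phi_i$, and set
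$$X'=\Big(\omega',\ F+\sum_{i}\sum_{j<\ell}\alpha_{ij}B_{ij}\Big).\tag{2.7}$$
Assume $\mu\le1$. By (2.5) and (2.6), we have $\|X'-X\|\le C_1\mu$, and in the chart $\Phi_i$ the field $X'$ reads
$$\dot z=c_iz^{m_i}+q_i+E_i,\qquad |E_i|\le C_1|c_i|\,|z|^{m_i+2}\quad\text{on }S\times\{|z|\le\rho_0\}.\tag{2.8}$$
Here $C_1$ does not depend on $\omega'$ or $q_1$.

**Lemma 2.5.** *Let $X$ be admissible. Arbitrarily close to $X$ there is an admissible field with the same tori, for which $T_1$ has order $m_1+2$ and the other orders are unchanged.*

*Proof.* Write $m=m_1$ and $c=c_1$. Take $\sigma=\sigma(m)$ from Lemma 2.3, and put $\kappa=\sigma\operatorname{sgn}c$. Fix a tube radius $\rho$ with $C_1\rho^2\le\sigma$. By (G1), we can choose $\mu_0\in(0,1]$ so that, whenever $\mu\le\mu_0$, the field (2.7) is as close to $X$ as required and the gates between the tubes remain gates.

Since $n-1\ge2$, there are $\omega_*\in\mathbb R^{n-1}$ and $k\in\mathbb Z^{n-1}\setminus\{0\}$ with $k\cdot\omega_*=0$ and $|\omega_*-\omega|<\mu_0/2$. We fix them. Take a Diophantine $\omega'$ near $\omega_*$ with $\delta:=k\cdot\omega'>0$. Define $\varepsilon>0$ by $c\varepsilon^{m-1}=\kappa\delta$, and set
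$$s=k\cdot\theta,\qquad q_1=\frac\delta\varepsilon\,z^2\sin s+ac\varepsilon\,z^{m-1}\cos s.$$
As $\omega'\to\omega_*$, both $\varepsilon$ and $\delta/\varepsilon$ tend to zero, while $k$ stays fixed. We may therefore assume that $\mu\le\mu_0$ and $\varepsilon\le\rho$. Let $X'$ be given by (2.7).

Along its orbits $\dot s=\delta$. Put $\eta=z/\varepsilon$ in the first tube and use $s$ as the time variable. Then (2.8) becomes
$$\frac{d\eta}{ds}=\eta^2\sin s+\kappa\eta^2(W+e),\qquad e=\frac{E_1(\theta,\varepsilon\eta)}{c\,\varepsilon^m\eta^2}.$$
In this tube $z^2\le\rho^2\min\{1,\eta^2\}$. Hence
$$|e|\le C_1z^2|\eta|^{m-2}\le\sigma|\eta|^{m-2}\min\{1,\eta^2\},$$
so that (2.2) holds.

We check (b) for $X'$. The $T_i$ are invariant and minimal. Let $M$ be another minimal set. By (G2) it lies in one tube, and $z$ has a constant nonzero sign on it. In a tube with $i\ne1$, (2.8) shows that $\dot z$ also has a constant nonzero sign on $M$, which is impossible. In the first tube, choose a point which maximizes $\eta$ on the nonempty compact set $M\cap\{s\equiv s_0\bmod 2\pi\}$. Its orbit contradicts Lemma 2.3.

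The orders of the $T_i$ with $i\ne1$ are unchanged by (2.8). For $T_1$ we use the coordinate
$$w=\frac1{J-\kappa\varphi}=\frac\eta{1-\eta\cos s-\kappa\eta\varphi}.$$
It is holomorphic near $S\times\{0\}$ and equals $z/\varepsilon+O(z^2)$, so it defines a chart. Write $e=e_0(\theta)\eta^m+O(\eta^{m+1})$, where $|e_0|\le\sigma$ on $\mathbb T^{n-1}$. By (2.3),
$$\dot w=\delta w^2(\kappa\varphi-J)'=\delta\kappa\big(\beta\sin^4(k\cdot\theta)+e_0(\theta)\big)w^{m+2}+O(w^{m+3}).$$
The expression in parentheses has mean at least $3\beta/8-\sigma>0$. Hence $T_1$ has order $m+2$. □

**Lemma 2.6.** *Let $X$ be admissible, with $m_1\ge12$. Arbitrarily close to $X$ there is an admissible field whose tori are those of $X$ together with one new torus of order $6$, arbitrarily near $T_1$. The order of $T_1$ becomes $m_1-6$, and the other orders are unchanged.*

*Proof.* Write $m=m_1$ and fix a tube radius $\rho$. We look for a field $X'=(\omega,F+\sum_{j<m}\alpha_jB_{1j})$ with $\alpha_j\in\mathcal O$. In the first chart it reads
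$$\dot z=G_1+\sum_{j<m}\alpha_jb_j,\qquad b_j=z^j+O(z^\ell).$$
Divide $G_1$ and the $b_j$ by the polynomial $\Pi_\varepsilon(z)=z^{m-6}(z-\varepsilon)^6$. The quotients and remainders are given by Cauchy integrals over $|z|=2\rho_0$. They therefore depend holomorphically on $\theta$ near $S$ and on small $\varepsilon$.

At $\varepsilon=0$ the remainder of $G_1$ is $0$ and that of $b_j$ is $z^j$. So, for small $\varepsilon>0$, the linear system which makes the total remainder vanish has a solution $\alpha_j\in\mathcal O$, of norm $O(\varepsilon)$. With this choice the equation becomes
$$\dot z=z^{m-6}(z-\varepsilon)^6h_\varepsilon(\theta,z),$$
where $h_\varepsilon\to G_1/z^m$ uniformly on $S\times\{|z|\le\rho_0\}$ as $\varepsilon\to0$.

For small $\varepsilon$, the function $h_\varepsilon$ has no zero in the first tube. Hence $z=0$ and $z=\varepsilon$ are tori of orders $m-6$ and $6$. In the other charts the equation is $\dot z=G_i+O(\varepsilon z^\ell)$, so the other orders are unchanged. In every tube, $\dot z$ vanishes only on the tori. Thus (b) follows from (G1) and (G2). Finally,
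$$\Phi_1(\theta,\varepsilon)-\psi_1(\theta)=\varepsilon\big(\partial_z\Phi_1(\theta,0)+O(\varepsilon)\big)$$
uniformly on $S$, which gives (a). □

A *trap* for $X$ is an open region between two disjoint smooth graphs, both of which $X$ crosses into the region. We say that two points are *separated* if one of them lies in some trap and the other lies outside the closure of that trap.

**Theorem 2.7.** *Let $n\ge3$, and let $K$ be a compact, totally disconnected metric space with at least two points. Arbitrarily close to any constant field $(\omega_0,0)$ there is an analytic field $X=(\omega,F)$ on $\mathbb T^n$ with the following properties.*

(i) *The components of $\omega$ are rationally independent.*

(ii) *The field $X$ has pairwise disjoint invariant graphs $T_\zeta$, $\zeta\in K$, which depend continuously on $\zeta$ in the uniform topology.*

(iii) *Points on different $T_\zeta$ are separated.*

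(iv) *Every orbit outside $\bigcup_\zeta T_\zeta$ contains two separated points.*

*Proof.* Choose finite partitions $\mathcal K_0,\mathcal K_1,\dots$ of $K$ into nonempty clopen sets whose diameters tend to zero. We arrange that $\mathcal K_0$ has two members, and that $\mathcal K_{j+1}$ arises from $\mathcal K_j$ by dividing at most one member in two. We construct admissible fields $X_j$ whose tori are indexed by $\mathcal K_j$.

Let $X_0$ have a Diophantine frequency near $\omega_0$, and let its last component be a small positive multiple of $\sin^7r$. Its tori are $r=0$ and $r=\pi$, both of order $7$.

Suppose that $X_j$ has been constructed. Choose tubes $\mathcal N_{j,V}$, $V\in\mathcal K_j$, about its tori, of width less than $2^{-j}$ in the variable $r$. For $j\ge1$ we require that $\overline{\mathcal N_{j,V}}\subset\mathcal N_{j-1,V'}$ whenever $V\subset V'$. We call the components of the complement of these tubes the gates of generation $j$. Choose a small $\varepsilon_j>0$, with $\varepsilon_j\le\varepsilon_{j-1}/2$ if $j\ge1$, such that every field $(\omega,F)$ within $2\varepsilon_j$ of $X_j$ has these gates, with the same directions, and satisfies $k\cdot\omega\ne0$ for all integer vectors with $0<|k|\le j$.

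If no member of $\mathcal K_j$ is divided, put $X_{j+1}=X_j$. If $V$ is divided, apply Lemma 2.5 three times to its torus, and then apply Lemma 2.6. We obtain an admissible $X_{j+1}$, with $\|X_{j+1}-X_j\|\le\varepsilon_j$, which has one more torus, lying in $\mathcal N_{j,V}$. We assign the two tori in $\mathcal N_{j,V}$ to the two parts of $V$. All the old tori end this step with the orders they had before it.

The $X_j$ converge to an analytic field $X$, and $\|X-X_j\|\le2\varepsilon_j$ for all $j$. Hence $X$ is close to $(\omega_0,0)$, (i) holds, and the gates of all generations are gates for $X$.

For $\zeta\in K$, let $T_\zeta$ be the intersection of the nested tubes $\mathcal N_{j,V}$ with $\zeta\in V$. It is a uniform limit of graphs invariant under the $X_j$, so it is a graph invariant under $X$. If $\zeta$ and $\zeta'$ lie in the same member of $\mathcal K_j$, their graphs are within $2^{-j}$ of each other. If they lie in different members, their graphs are disjoint. This proves (ii). Note also that a point which lies in a tube of every generation belongs to some $T_\zeta$.

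Every generation contains gates of both directions, because the two gates adjacent to a torus of order $7$ have opposite directions. Moreover, if two gates of one generation have opposite directions, then their exit boundaries bound a trap.

Let $\zeta\ne\zeta'$, and take a generation in which $T_\zeta$ and $T_{\zeta'}$ lie in different tubes. The complement of these two tubes has two components, each containing at least one gate. Since both directions occur, we can choose one gate in each component so that their directions are opposite. The corresponding trap gives (iii).

A point outside $\bigcup_\zeta T_\zeta$ lies in a gate of some generation. By (G2), its orbit crosses the exit boundary of that gate transversally. This boundary is part of the boundary of a trap, which gives (iv). □

We now pass from fields to Hamiltonians. The model is Mañé's Hamiltonian $\frac12|p|^2+X(x)\cdot p$ [11], and the underlying relation between static classes and chain recurrence is well known [2, 7]. For use in Section 3 we allow $N\ge0$ additional variables.

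**Proposition 2.8.** *Let $K$ and $X$ be as in Theorem 2.7. Let $Z\subset\mathbb T^{n+N}$ be the graph of a smooth map $\mathbb T^n\to\mathbb T^N$, with $Z=\mathbb T^n$ if $N=0$. Let $Y$ be the vector field tangent to $Z$ which projects to $X$. Suppose that a Tonelli Hamiltonian $H$ on $\mathbb T^{n+N}$ satisfies*
$$H(\cdot,0)=0\ \text{ and }\ D_pH(\cdot,0)=Y\ \text{ on }Z,\qquad H(\cdot,0)<0\ \text{ off }Z.$$
*Then $H(x,Du)=0$ has a solution, the static classes are the lifts of the $T_\zeta$ to $Z$, and $\widehat A$ is homeomorphic to $K$.*

*Proof.* We identify $Z$ with $\mathbb T^n$. We have $L\ge-H(\cdot,0)\ge0$, and $L(x,Y(x))=0$ on $Z$. So the least long-time average of the action is zero, which means that $H(x,Du)=0$ has a solution. Also $d\ge0$. Since $0$ is a subsolution, (A2) shows that $\xi=0$, that $A\subset Z$, and that the flow on $A$ is the flow of $X$.

By (i), every forward orbit in $T_\zeta$ is dense in $T_\zeta$, and it has zero action. Hence $d=0$ on $T_\zeta\times T_\zeta$. Closing long, nearly closed pieces of orbit by short segments, we also get $T_\zeta\subset A$ from (A1).

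Let $x$ lie in a trap, and let $y\in Z$ lie outside its closure. Choose a smooth approximation $\chi$ of the indicator function of the trap, with $\chi(x)=1$ and $\chi(y)=0$. We take $\chi$ to be a monotone function of $r-\gamma(\theta)$ in a thin collar of each boundary graph $\{r=\gamma(\theta)\}$, and locally constant elsewhere. Then $X\cdot D\chi\ge2b|D\chi|$ for some $b>0$.

Regard $\chi$ as a function on $\mathbb T^{n+N}$. In a neighborhood of $Z$ we have $D_pH(\cdot,0)\cdot D\chi\ge b|D\chi|$. Outside that neighborhood, $H(\cdot,0)$ is bounded above by a negative constant. So, for small $\tau>0$,
$$H(\cdot,-\tau D\chi)\le H(\cdot,0)-\tau D_pH(\cdot,0)\cdot D\chi+C\tau^2|D\chi|^2\le0.$$
Applying (A1) to $-\tau\chi$, we obtain $\lambda(x,y)\ge d(y,x)\ge\tau$.

Thus separated points never lie in one static class. By (iv) and (A2), $A=\bigcup_\zeta T_\zeta$. By (iii), the $T_\zeta$ are exactly the static classes. By (ii), the bijection $\zeta\mapsto T_\zeta$ from $K$ to $\widehat A$ is continuous, and hence it is a homeomorphism. □

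**Theorem 2.9.** *Let $K$ be a nonempty compact metric space.*

(1) *If $K$ is totally disconnected and $n\ge3$, there is an analytic vector field $X$ on $\mathbb T^n$ such that the quotient Aubry set of $\frac12|p|^2+X(x)\cdot p$ is homeomorphic to $K$.*

(2) *The space $K$ is homeomorphic to the quotient Aubry set of an analytic Tonelli Hamiltonian on $\mathbb T^3$ if and only if it is totally disconnected.*

*Proof.* If $K$ is a point, take $X=0$. Otherwise (1) follows from Theorem 2.7 and Proposition 2.8 with $N=0$. For a smooth Tonelli Hamiltonian on $\mathbb T^3$, the space $\widehat A$ has zero one-dimensional Hausdorff measure [7, Theorem 1.1], so it is totally disconnected. Together with (1), this proves (2). □

**Corollary 2.10.** *A minimal uniqueness set exists for every analytic Tonelli Hamiltonian on $\mathbb T^n$ if and only if $n\le2$.*

*Proof.* The case $n\le2$ is Theorem 2.2. For $n\ge3$, take $K$ to be the Cantor set in Theorem 2.9 and apply (FI). □

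## 3. Examples

We apply Proposition 2.8 to two classical equations. In both examples, $K$ and $X=(\omega,F)$ are as in Theorem 2.7. When $K$ is the Cantor set, the equations that we construct have no minimal uniqueness set.

**Example 3.1.** Let $n\ge3$ and put $P=(\omega,0)/|\omega|^2$, so that $P\cdot X=1$. Define an analytic, positive definite symmetric matrix $g(x)$ by
$$g(x)v\cdot v=(P\cdot v)^2+|v-(P\cdot v)X(x)|^2\quad\text{for }v\in\mathbb R^n.$$
Then $gX=P$. Hence the Hamiltonian $H=\frac12\big(g^{-1}(P+p)\cdot(P+p)-1\big)$ satisfies $H(\cdot,0)=0$ and $D_pH(\cdot,0)=X$. By Proposition 2.8, the eikonal equation
$$g(x)^{-1}(P+Du)\cdot(P+Du)=1\quad\text{in }\mathbb T^n$$
has quotient Aubry set homeomorphic to $K$. If we take $|\omega_0|=1$ in Theorem 2.7, the analytic Riemannian metric $g$ can be made arbitrarily close to the flat one.

**Example 3.2.** Consider the equation
$$|Q+Du|^2=f\tag{3.1}$$
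on a flat torus, where $Q$ is a constant vector and $f$ is analytic. Suppose first that $Q=0$ and $\min f=0$, as in [8, Example 3.1]. Then $A=\{f=0\}$. By the properties of analytic sets used in Lemma 2.1 and by (A3), the space $\widehat A$ is finite. So in every dimension there is a finite minimal uniqueness set.

For $Q\ne0$ the situation is different. Take $n=3$, and let $g$ and $P$ be as in Example 3.1. We use an isometric embedding to place the flow of $X$ inside a potential system, as Tao does in [17]. Choose $M>0$ so that $Mg-\mathrm{Id}$ is positive definite. Every compact analytic Riemannian manifold has an analytic isometric embedding in a Euclidean space [9, 15]. Hence, for every sufficiently large $N$, there is an analytic map $\nu:\mathbb T^3\to\mathbb R^N$ with $(D\nu)^TD\nu=Mg-\mathrm{Id}$.

For $(x,y)\in\mathbb T^3\times\mathbb T^N$, set
$$Q=(MP,0),\qquad u_0(x,y)=\sum_{j=1}^N\big(X(x)\cdot D\nu_j(x)\big)\sin\big(y_j-\nu_j(x)\big),$$
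$$f=|Q+Du_0|^2+\sum_{j=1}^N\big(1-\cos(y_j-\nu_j(x))\big).$$
On the graph $Z$ of $\nu$ we have $D_yu_0=(D\nu)X$ and $D_xu_0=-(Mg-\mathrm{Id})X=X-MP$. Thus $Q+Du_0=(X,(D\nu)X)=Y$ on $Z$. In particular, $f$ is positive everywhere.

Proposition 2.8 now applies to the Hamiltonian $\frac12(|Q+Du_0+p|^2-f)$. Shifting the momentum by $Du_0$ changes neither $A$ nor $\lambda$. We conclude that, in every sufficiently large dimension, there are a vector $Q$ and a positive analytic function $f$ for which (3.1) has quotient Aubry set homeomorphic to $K$.

Our construction prescribes the topology of $\widehat A$ but not its metric, and the frequency $\omega$ is produced by the limiting process. We do not know whether $\omega$ can be Diophantine when $K$ is the Cantor set, or whether "at most countable" can be replaced by "finite" in Theorem 2.2 when $n=2$.
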